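# Affine rules make uncapacitated robust lot sizing hard

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the complexity of single item lot sizing with uncertain demands and first-stage set-ups, in the model with storage losses of Coniglio, Koster and Spiekermann. We concentrate on the uncapacitated case with nonnegative demands, time-dependent storage upper bounds and set-up costs only. For Γ-robustness and for finite uncertainty sets, this case is polynomially solvable whether production is first-stage, causal or acausal. We prove that restricting production to affine rules makes it hard. Under Γ-robustness, the affine problem is polynomial for Γ ≤ 1, NP-hard for every fixed integer Γ ≥ 2, and strongly NP-hard when Γ is part of the input. In the last case, the convex hull of its feasible set-up vectors has no extended formulation of polynomial size. With finite uncertainty sets and $n$ periods, it is NP-hard to approximate within $2^{(\log n)^{1-\varepsilon}}$ for every $\varepsilon>0$.

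## 1 Introduction

Lot Sizing (LS) is the problem of deciding when, and in which amounts, to produce a good so that its demand is met over a finite horizon. Coniglio, Koster and Spiekermann (2018), CKS in what follows, study a version with storage losses and uncertain demands in which the set-ups are fixed in advance.

When the production quantities are fixed in advance too, CKS reduce the robust problem to a deterministic one (their Theorem 1). Polynomial algorithms that allow time-dependent storage upper bounds therefore carry over (their Corollary 1). They then let production react to the observed demands, and adopt affine rules to keep the plans causal and the problem manageable. They remark that no similar reduction should be expected in this case, since the feasible region has a higher dimension.

In this paper, we prove lower bounds that confirm the remark, and we show that the obstacle is the affine restriction rather than the dimension. We work with uncapacitated instances having nonnegative demands, no initial stock, time-dependent storage upper bounds and set-up costs only.

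- With first-stage, arbitrary causal or acausal production, the problem reduces to a deterministic one. It is polynomial for Γ-robustness and for finite uncertainty sets (Theorem 1).
- With affine rules and Γ-robustness, it is polynomial for Γ ≤ 1 (Proposition 1) and NP-hard for every fixed integer Γ ≥ 2 (Theorem 2). The hardness persists without any storage upper bound if the final stock has a cost.
- If Γ is part of the input, the affine problem is strongly NP-hard (Theorem 3). Unconditionally, its set-up polytope can have extension complexity $2^{\Omega(n^{1/8})}$ (Corollary 1).
- With finite uncertainty sets, affine rules can encode any monotone Boolean circuit. This yields NP-hardness of approximation within $2^{(\log n)^{1-\varepsilon}}$ (Theorem 4 and Corollary 2).

Affine rules thus lie between two polynomially solvable classes of plans and yet lead to a hard problem, although they are normally introduced for tractability.

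Section 2 reviews related results and Sect. 3 defines the problem. Section 4 treats the polynomial cases without affine rules. Affine rules are studied in Sect. 5 for Γ-robustness and in Sect. 6 for finite uncertainty sets. Section 7 concludes.

## 2 Previous work

### 2.1 Deterministic LS

Uncapacitated LS is polynomially solvable (Wagner and Whitin 1958). It remains so with storage bounds (Love 1973; Atamtürk and Küçükyavuz 2008) and with storage losses (Hsu 2000). Time-dependent production capacities make it NP-hard (Florian et al. 1980). Our instances have no production capacities, so none of their hardness comes from the deterministic problem.

### 2.2 Uncertain demands and affine rules

Bertsimas and Thiele (2006) reduce an inventory model with backlogging, under the Γ-robustness of Bertsimas and Sim (2004), to a deterministic one. CKS, the work closest to ours, obtain such a reduction with storage bounds and losses.

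Affine rules were introduced in robust optimization by Ben-Tal et al. (2004). For linear programs with fixed recourse, they show that the fully adjustable problem can be NP-hard while the affine one is tractable. Much of the later work concerns solution quality. Affine rules are optimal for one-dimensional multistage problems with interval uncertainty, linear control costs and convex state costs (Bertsimas et al. 2010). Their suboptimality in two-stage problems is bounded by Bertsimas and Goyal (2012) and, for budgeted sets, by El Housni and Goyal (2021). Leclère (2026) characterizes when they are exact for every right-hand side.

As to complexity, Poss et al. (2026) classify general static and two-stage robust problems. Goerigk et al. (2026) prove that two-stage selection with continuous budgeted uncertainty is NP-hard. These results concern static or unrestricted recourse. We are not aware of an earlier hardness result for LS that is caused by the affine restriction itself.

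We borrow two standard ideas. One is to bound an affine rule at the midpoint of two scenarios, as in Example 1 of Leclère (2026). The other is to reduce from vertex cover through a subdivided grid drawing, as Clark et al. (1990) do for unit disk graphs.

## 3 The problem: uncapacitated LS with first-stage set-ups

### 3.1 Production plans

Let $T=\{1,\dots,n\}$. An instance consists of set-up costs $c_t\ge0$, storage upper bounds $\overline U_t\in[0,\infty]$, conservation factors $\alpha_t\in(0,1]$ and a nonempty compact uncertainty set $D\subseteq\mathbb R^n_+$. With $u_0(d)=0$, the problem is

$$
\begin{aligned}
\min\quad&\sum_{t\in T}c_tz_t\\
\text{s.t.}\quad&u_t(d)=\alpha_tu_{t-1}(d)+q_t(d)-d_t&&\forall t\in T,\ d\in D\\
&0\le u_t(d)\le\overline U_t&&\forall t\in T,\ d\in D\\
&q_t(d)\ge0,\quad q_t(d)=0\text{ if }z_t=0&&\forall t\in T,\ d\in D\\
&z\in\{0,1\}^n.
\end{aligned}
$$

We distinguish four nested classes of plans $q$:

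- *static*: $q_t$ is constant (problem LS-2RO$_u$ of CKS);
- *affine*: $q_t(d)=\Xi_t+\sum_{j\le t}\xi_{jt}d_j$ (their LS-2RO$_{q,u}$-AR, here LS-AR);
- *causal*: $q_t$ is any function of $d_1,\dots,d_t$;
- *acausal*: $q_t$ is any function of $d$ (their LS-2RO$_{q,u}$).

A set-up vector $z$ is *feasible* for a class if some plan of the class satisfies the constraints. Adding set-ups preserves feasibility.

The set $D$ is either a finite list of scenarios or a Γ uncertainty set

$$
D=\{d:\ d_t=\bar d_t+\hat d_t\zeta_t\ \ \forall t,\quad \|\zeta\|_\infty\le1,\quad \|\zeta\|_1\le\Gamma\},
$$

with $0\le\hat d\le\bar d$ and Γ a nonnegative integer. This set is symmetric about $\bar d$. The maximum of $\sum_t\beta_t\zeta_t$ over it is the sum of the Γ largest values $|\beta_t|$.

### 3.2 Storage losses, regularization and the hybrid objective

Dividing $u_t,q_t,d_t,\overline U_t$ by $\alpha_1\cdots\alpha_t$ removes the losses. This change of variables preserves the four classes of plans, both types of uncertainty set and the feasible set-up vectors. We therefore assume $\alpha_t=1$ from now on. By reversing the scaling, our NP-hardness and inapproximability results hold for every fixed rational conservation factor. We claim strong NP-hardness only for the factor 1.

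In all our reductions, infeasibility is proved for arbitrary affine rules, and feasibility is certified by rules with $|\xi_{jt}|\le1$. The results therefore also hold under the regularization $\|\xi_t\|_\infty\le1$ of CKS. When there are only set-up costs, they cover the hybrid robust-stochastic objective of CKS as well, since it then equals the worst-case one.

## 4 Robust LS with static, causal or acausal production

Set $z_0=1$. A *block* of $z$ is a pair $(s,e)$ with $0\le s\le e\le n$ such that $z_s=1$, $z_{s+1}=\dots=z_e=0$, and either $e=n$ or $z_{e+1}=1$. A set $Z\subseteq\{0,1\}^n$ is *blockwise* if there is a set of *good* pairs such that $z\in Z$ exactly when all blocks of $z$ are good.

**Lemma 1** *Let $Z\neq\emptyset$ be blockwise and closed under adding set-ups. Let $R_s$ be the largest $e$ for which $(s,e)$ is good. Then $\operatorname{conv}Z$ is described by $0\le z\le1$ and*

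$$
z_{s+1}+\dots+z_{R_s+1}\ge1\qquad\forall s\text{ with }R_s<n.\tag{1}
$$

*Moreover, $Z$ is the set of feasible set-up vectors of the deterministic uncapacitated instance with unit demands, initial stock $R_0$ and storage upper bounds $R_t-t$.*

*Proof* The all-ones vector is in $Z$, so every pair $(s,s)$ is good. Hence $(s,e)$ is good if and only if the vector whose zeros are exactly $s+1,\dots,e$ is in $Z$. By closure, subintervals of good pairs are good. It follows that $R$ is nondecreasing and that $Z$ is the set of binary solutions of (1). The matrix of (1) has consecutive ones and is thus totally unimodular.

In the deterministic instance, a stock of at most $R_s-s$ at time $s$ cannot last beyond period $R_s$, which forces (1). Conversely, under (1), filling the storage at each set-up $s$ gives $u_t=R_s-t\in[0,R_t-t]$ throughout its block. □

The following elementary result is the benchmark for our lower bounds. Its static case is also covered by the reduction of CKS.

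**Theorem 1** *For static, causal and acausal plans, the set of feasible set-up vectors is blockwise. For finite and Γ uncertainty sets, the three problems are solvable in polynomial time.*

*Proof* Write $d[t]=d_1+\dots+d_t$. Let $d\sim_sd'$ hold always in the static case, when $d$ and $d'$ agree up to period $s$ in the causal case, and when $d=d'$ in the acausal case. For $s\ge1$ and $e,t\ge s$, define

$$
\Phi(s,e,t)=\max\{d[e]-d'[t]:\ d,d'\in D,\ d\sim_sd'\}.
$$

Call $(s,e)$ good if $\Phi(s,e,t)\le\overline U_t$ for all $t\ge s$. Call $(0,e)$ good if $d[e]=0$ for all $d\in D$.

Let $Q_t$ be the cumulative production of a feasible plan. The block $(0,e)$ is good because nothing is produced in it. For a block $(s,e)$ with $s\ge1$, for $d\sim_sd'$ and for $t\ge s$,

$$
d[e]\le Q_e(d)=Q_s(d)=Q_s(d')\le Q_t(d')\le d'[t]+\overline U_t .
$$

Thus all blocks are good.

Conversely, suppose that all blocks are good. Let $Q_t(d')$ be the maximum of $d[e]$ over the blocks $(s,e)$ with $1\le s\le t$ and over $d\sim_sd'$, or zero if there is no such block. This quantity is nondecreasing in $t$, changes only at set-ups and depends only on the $\sim_t$-class of $d'$. It lies between $d'[t]$ and $d'[t]+\overline U_t$, so it defines a feasible plan.

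Each value of Φ is computed by enumeration or by a linear program. If the all-ones vector is infeasible, so is the instance. Otherwise Lemma 1 applies. □

A nonnegative linear cost on the worst-case final stock can be added without losing polynomiality. For a given $z$, the least attainable worst-case final stock is zero or one of the $O(n^2)$ values $\Phi(s,e,n)$. It suffices to try each of them as an additional bound on $u_n$.

## 5 Affine rules and Γ-robustness

### 5.1 Halving systems

Under an affine rule, the nominal stock is the average of the stocks in two mirrored scenarios. A surplus in one scenario therefore forces at least half of that surplus into the nominal plan. Since the nominal scenario has used none of the budget Γ, the surplus can be passed on again later. We now isolate this mechanism.

A *halving system* consists of cells $1,\dots,N$, a lag $\ell\ge1$, a set $J\subseteq\{\ell+1,\dots,N\}$ (empty if $\ell=1$), and integer weights $w_i\ge0$ with $w_1=0$. The *parents* of cell $i$ are $i-\ell$ and, if $i\in J$, also $i-\ell+1$. Given $y\in\{0,1\}^N$, let $x_i=0$ for $i\le0$ and

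$$
h_i=\max\{x_k:\ k\text{ is a parent of }i\},\qquad x_i=\frac{h_i+w_i(1-y_i)}2 .\tag{2}
$$

With $W=\max\{1,w_1,\dots,w_N\}$, we have $x_1=0$ and $0\le x_i\le W$.

We associate with the system an instance with $\Gamma=\ell+1$ and $4N$ periods. Let $M=12WN^2$. Set $M_i=M-Wi(i-1)$ for $i\ge1$ and $M_i=M$ for $i\le0$. Define

$$
\pi_i=\begin{cases}2W(i-\ell)&i\in J\\0&i\notin J,\end{cases}\qquad
E_i=\sum_{j\le i}\pi_j+\sum_{j<i}w_j,
$$

$$
G_i=M_{i-\ell}-E_i,\qquad B_i=M_i-E_i-G_i/2 .
$$

Since $E_i\le2WN^2$, we have $G_i>0$ and $2B_i=2M_i-M_{i-\ell}-E_i\ge8WN^2$.

Cell $i$ corresponds to four consecutive periods. The table gives their demands and defines a set-up vector $z(y)$.

| Period | $\bar d$ | $\hat d$ | $z(y)$ |
|---|---|---|---|
| $s_i=4i-3$ | $0$ | $0$ | $1$ |
| $p_i=4i-2$ | $\pi_i$ | $\pi_i$ | $0$ |
| $b_i=4i-1$ | $B_i$ | $B_i$ | $0$ |
| $r_i=4i$ | $w_i$ | $0$ | $y_i$ |

**Lemma 2** *In the absence of storage upper bounds, every feasible affine plan for $z(y)$ satisfies*

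$$
\max_{d\in D}u_{b_i}(d)\ \ge\ G_i+h_i\qquad\forall i.\tag{3}
$$

*Some feasible affine plan with all $\xi_{jt}\in[0,1]$ attains equality for all $i$ simultaneously.*

*Proof* *Lower bound.* Given a feasible affine plan, define $\tilde x_i$ by $u_{b_i}(\bar d)=G_i/2+\tilde x_i$. Nothing is produced in $p_i$ and $b_i$, so

$$
u_{s_i}(\bar d)=M_i-E_i+\pi_i+\tilde x_i .
$$

We prove (3) and $\tilde x_i\ge x_i$ by induction. The stock $u_{s_1}(\bar d)=M+\tilde x_1$ must cover a demand of $2B_1=M$ in $b_1$. Hence $\tilde x_1\ge0=x_1$. Now fix $i$ and assume $\tilde x_k\ge x_k$ for $k=1$ and for all $1\le k<i$.

For $1\le k\le i$, consider the demand vector that is zero in $b_k,\dots,b_i$ and nominal elsewhere. It agrees with $\bar d$ up to $s_k$, and its total demand in periods $s_k+1,\dots,b_i$ is $E_i-E_k+\pi_k$. If it belongs to $D$, causality and $q\ge0$ show that its stock at $b_i$ is at least

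$$
M_k-E_i+\tilde x_k.\tag{4}
$$

Take $k=\max\{i-\ell,1\}$. The vector has at most Γ deviations, and (4) is at least $G_i+x_{i-\ell}$.

If $i\in J$, take also $k=i-\ell+1$, and additionally set the demand in $p_i$ to zero. This uses exactly Γ deviations and adds $\pi_i=M_{i-\ell}-M_k$ to (4). The stock is then at least $G_i+x_{i-\ell+1}$.

Thus some $d\in D$ has $u_{b_i}(d)\ge G_i+h_i$, which is (3).

The mirrored scenario $d'=2\bar d-d$ is in $D$. It satisfies $u_{b_i}(d')\ge w_i(1-y_i)$, because the demand in $r_i$ is served from stock when $y_i=0$. As $u_{b_i}$ is affine,

$$
G_i+2\tilde x_i=u_{b_i}(d)+u_{b_i}(d')\ge G_i+h_i+w_i(1-y_i).
$$

By (2), $\tilde x_i\ge x_i$.

*Attainment.* For $1\le j<N$, let $\sigma_j=2Wj+x_j-x_{j+1}$. Then

$$
|\sigma_j-2Wj|\le W,\qquad M-\sum_{j<i}\sigma_j=M_i+x_i.\tag{5}
$$

Use the rule

$$
q_1=M,\qquad q_{r_j}=\frac{y_jw_j}{2B_j}\,d_{b_j},\qquad
q_{s_{j+1}}=\frac{B_j-\sigma_j-y_jw_j/2}{B_j}\,d_{b_j},
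$$

with no production in the other periods. Since $B_j\ge4WN^2$, all coefficients lie in $[0,1]$, and production is nonnegative. The stock at $b_i$ is

$$
u_{b_i}=M-\sum_{j<i}\sigma_j(1+\zeta_{b_j})-B_i(1+\zeta_{b_i})-\sum_{j\le i}\pi_j(1+\zeta_{p_j})-\sum_{j<i}w_j .
$$

By (5), its nominal value is $M_i+x_i-B_i-E_i=G_i/2+x_i$.

If $i\le\ell$, fewer than Γ of the ζ-coefficients are nonzero. The maximum is then $M-E_i=G_i$, and $h_i=0$.

Otherwise, let $k=i-\ell\ge1$. The absolute values of the ζ-coefficients compare as follows.

- The $\ell$ numbers $B_i,\sigma_{i-1},\dots,\sigma_{k+1}$ are at least $2Wk+W$.
- The number $\max\{\sigma_k,\pi_i\}$ lies in $[2Wk-W,\,2Wk+W]$.
- The numbers $\sigma_j$ with $j<k$ and $\pi_j$ with $j<i$ are at most $2Wk-W$.

The first two items thus list the Γ largest. Adding them to the nominal value gives

$$
\max_{d\in D}u_{b_i}(d)=M_{k+1}+x_{k+1}-E_i+\max\{\sigma_k,\pi_i\}=G_i+h_i .
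$$

For the last equality, $\sigma_k$ yields $G_i+x_k$, and $\pi_i$ yields $G_i+x_{k+1}$ when $i\in J$. When $i\notin J$, we have $\sigma_k>0=\pi_i$.

It remains to check that the stock is nonnegative. By symmetry,

$$
\min_{d\in D}u_{b_i}(d)=(G_i+2x_i)-(G_i+h_i)=w_i(1-y_i).
$$

This settles $b_i$, and hence $s_i$ and $p_i$. It also settles $r_i$ when $y_i=0$. When $y_i=1$,

$$
u_{r_i}=u_{b_i}-w_i/2+(w_i/2)\zeta_{b_i}.
$$

The nominal value drops by $w_i/2$. So does the largest absolute coefficient $B_i$, which remains the largest. The minimum therefore stays equal to zero. □

Consequently, if we impose $\overline U_{b_i}=G_i+a_i$ with $a_i\in[0,\infty]$ and no other upper bounds, then

$$
z(y)\text{ is feasible for LS-AR}\iff h_i\le a_i\quad\forall i.\tag{6}
$$

### 5.2 A fixed budget

**Theorem 2** *For every fixed integer Γ ≥ 2, LS-AR is NP-hard, even if the only storage upper bound is in the last period. It is also NP-hard without any upper bound if a linear cost on the worst-case final stock is added.*

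*Proof* We reduce from Subset Sum (Karp 1972). Let $g_1,\dots,g_k$ be positive integers with sum $g$, and let $S\le g$ be the target.

Take $\ell=\Gamma-1$, $J=\emptyset$ and $N=(k+1)\ell+1$. Give cell $i_m=m\ell+1$ the weight $2^{k-m+1}g_m$, for $m=1,\dots,k$, and all other cells weight zero. Induction in (2) gives

$$
x_{i_m}=2^{k-m}\sum_{j\le m}g_j(1-y_{i_j}),\qquad\text{so}\qquad h_N=\sum_{j\le k}g_j(1-y_{i_j}).
$$

As $w_N=0$, we can drop period $r_N$. Impose the single bound $\overline U_{b_N}=R$, where $R=G_N+S$. A set-up costs zero in each $s_i$, costs $g_m$ in $r_{i_m}$, and has the prohibitive cost $g+1$ elsewhere.

Setting all $y_{i_m}=1$ is feasible and costs $g$. Some optimal solution is therefore of the form $z(y)$ and uses no prohibitive set-up. Such a vector costs $g-h_N$ and, by (6), is feasible exactly when $h_N\le S$. The optimum equals $g-S$ if and only if a subset sums to $S$.

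For the second statement, remove the bound and append two periods. Period $n-1$ has zero demand and a free set-up. Period $n$ has $\bar d_n=\hat d_n=R/2$ and a prohibitive set-up. Charge $\kappa\max_d u_n(d)$ with $\kappa=2g+2$, and raise all prohibitive costs to $\kappa R+g+1$.

Consider a feasible affine plan without prohibitive set-ups, and let $H=\max_du_{b_N}(d)$. To cover $d_n=R$, it needs $u_{n-1}(\bar d)\ge R$. Its worst-case final stock is thus at least $R$. Moreover, the midpoint of $\bar d$ and a scenario attaining $H$ uses a budget of at most $\Gamma/2\le\Gamma-1$. We may therefore set its last demand to zero, which gives $\max_du_n(d)\ge(H+R)/2$.

If $h_N>S$, Lemma 2 gives $H\ge R+1$, and the total cost exceeds $\kappa R+g$. If $h_N\le S$, extend the plan of Lemma 2 by $q_{n-1}=R-u_{b_N}\ge0$. This plan is feasible and has worst-case final stock $R$. Hence the optimum is $\kappa R+g-S$ if and only if a subset sums to $S$. □

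The threshold Γ = 2 cannot be lowered unless P = NP, as we prove in Appendix A:

**Proposition 1** *For Γ ≤ 1, the feasible set-up vectors of LS-AR form a blockwise set. The problem is solvable in polynomial time, also with a nonnegative linear cost on the worst-case final stock.*

### 5.3 The budget as part of the input

For large Γ, cells with two parents allow us to arrange the horizon as a planar grid.

**Theorem 3** *LS-AR under Γ-robustness is strongly NP-hard. This holds even if $\Gamma=O(\sqrt n)$ and all finite data are integers of size $O(n^2)$.*

*Proof* Vertex cover is NP-hard on planar graphs of maximum degree three (Garey and Johnson 1977). Such a graph $\mathcal G$ with ν vertices can be drawn in polynomial time on an $O(\nu)\times O(\nu)$ grid, with vertices at grid points and edges as internally disjoint grid paths (Tamassia and Tollis 1989). Scale the drawing by six, so that it consists of *segments* of length six and lies in $[6,L]^2$ with $L=O(\nu)$.

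*Subdivision.* Mark every point of $(6\mathbb Z)^2$ on the drawing. For each edge of $\mathcal G$, mark the two trisection points of one of its segments, and the midpoints of its other segments. Joining consecutive marked points gives a graph $\mathcal G'$, in which every edge of $\mathcal G$ is subdivided an even number of times. Subdividing an edge twice increases the vertex cover number by exactly one (Poljak 1974). It thus suffices to find a minimum vertex cover of $\mathcal G'$.

Two distinct marked points are adjacent in $\mathcal G'$ if and only if their rectilinear distance is at most three. Adjacent points are at distance two or three. For the converse, note that each marked point has one coordinate divisible by six and the other congruent to 0, 2, 3 or 4. Two marked points on no common segment are therefore at distance at least four. The same holds for nonconsecutive marked points of one segment.

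*The halving system.* Let $\ell=L+1$. Identify $(X,Y)\in\mathbb Z\times\{0,\dots,L\}$ with the integer

$$
i(X,Y)=1+\ell X+(\ell-1)Y .
$$

This is a bijection onto $\mathbb Z$, because $i(X,Y)\equiv1-Y\pmod\ell$. Let $N=i(L+1,L)$, and let $J$ contain the cells $i>\ell$ with $Y\ge1$. The parents of $(X,Y)$ are then $(X-1,Y)$ and, for cells in $J$, also $(X,Y-1)$. All integer points of the drawing are cells in $J$.

Give weight 30 to the marked cells and zero to all others, and set $a_i=16$ for all $i$. Call a cell *open* if it is marked and $y_i=0$. Recursion (2) becomes

$$
x_i=h_i/2+15\ \text{ for open cells},\qquad x_i=h_i/2\ \text{ otherwise}.
$$

We claim that $h_i\le16$ for all $i$ if and only if no two open cells are adjacent in $\mathcal G'$.

Suppose that two open cells are adjacent. One of them, $v'$, is reached from the other, $v$, in at most three steps from a cell to a parent. As $x_{v'}\ge15$, we obtain $x_v\ge15+15/8>16$. The cell $v+\ell\le N$ then has $h_{v+\ell}>16$.

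Suppose instead that no two open cells are adjacent. We show $x_i\le16$ by induction on $i$, which implies $h_i\le16$. This is immediate for cells that are not open. For an open cell $v_0$, let $v_{j+1}$ be a parent of $v_j$ attaining $h_{v_j}$, for $j=0,\dots,3$. The cells $v_1,v_2,v_3$ are within distance three of $v_0$, so they are not open. Hence

$$
x_{v_0}=15+x_{v_4}/16\le16 .
$$

If the chain reaches a nonpositive index earlier, then $x_{v_0}=15$. The claim follows.

*Costs.* Let a set-up cost zero in each $s_i$, one in $r_i$ for each marked cell $i$, and $n$ elsewhere. By (6) and the claim, the optimum of LS-AR is the vertex cover number of $\mathcal G'$. Finally, $n=4N=\Theta(L^2)$, $\Gamma=L+2$ and $W=30$. All $G_i$ are even, so the data are integers of size $O(n^2)$. □

The *extension complexity* of a polytope is the least number of inequalities in a linear system that projects onto it. By Lemma 1 and Theorem 1, the convex hulls of the feasible set-up vectors for static, causal and acausal plans need at most $3n$ inequalities. In contrast:

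**Corollary 1** *There is an infinite family of Γ-robust instances for which the convex hull of the feasible set-up vectors of LS-AR has extension complexity $2^{\Omega(n^{1/8})}$.*

*Proof* There are cubic planar graphs with ν vertices, for infinitely many ν, whose stable set polytopes have extension complexity $2^{\Omega(\nu^{1/4})}$ (Avis and Tiwary 2015). Apply the construction above, in which $n=O(\nu^2)$.

Fixing the set-ups of cost zero to 1 and those of cost $n$ to 0 gives a face, which is the vertex cover polytope of $\mathcal G'$. For each subdivided edge $v_0,v_1,\dots,v_{2k+1}$, make the inequalities $y_{v_j}+y_{v_{j+1}}\ge1$ tight for $j<2k$. This forces $y_{v_{2k}}=y_{v_0}$. The resulting face therefore projects onto the vertex cover polytope of $\mathcal G$, which is an affine copy of its stable set polytope. Taking faces and affine images does not increase extension complexity. □

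## 6 Affine rules and finite uncertainty sets

A finite uncertainty set can impose arbitrary affine dependencies among its scenarios, and an affine rule must respect all of them. This suffices to simulate a circuit.

Consider a monotone Boolean circuit with nodes $1,\dots,m$ in topological order. Nodes $1,\dots,k$ are the inputs. Every other node is an AND or an OR gate with two distinct predecessors, and $m>k$ is the output.

**Theorem 4** *Given such a circuit, one can construct in polynomial time an instance with $n=m+k+1$ periods, at most $2m+2$ scenarios, demands in $\{0,1,2\}$ and the single upper bound $\overline U_n=0$, such that:*

1. *set-ups cost one in periods $m+1,\dots,m+k$ and are free elsewhere;*
2. *a vector $z$ containing all free set-ups is feasible for LS-AR if and only if $(z_{m+1},\dots,z_{m+k})$ satisfies the circuit;*
3. *some causal plan has cost zero.*

*Proof* Let $e_j$ be the unit vectors of $\mathbb R^m$. We define a set $\mathcal P$ of points $p$ with values $\mu(p)$. The points $0$ and $e_m$ have $\mu=0$. The following points have $\mu=1$:

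- $e_i$, for each input $i$;
- $e_g-e_a$, for each AND gate $g$ and each of its predecessors $a$;
- $e_a+e_b-e_g$, for each OR gate $g$ with predecessors $a,b$.

For $p\in\mathcal P$, scenario $d^p$ has demand $1+p_t$ in each period $t\le m$, zero demand in periods $m+1,\dots,m+k$, and demand $\mu(p)$ in period $n$. For each input $i$, a further scenario $\tilde d^i$ equals $d^{e_i}$ except for a demand of one in period $m+i$.

Suppose that $z$ is feasible for an affine plan. The stock $u_{n-1}(d^p)$ is an affine function $f_0+f^\top p$ of $p$. Since $u_n=0$ and $q_n\ge0$,

$$
0\le f_0+f^\top p\le\mu(p)\qquad\forall p\in\mathcal P.\tag{7}
$$

In particular, $f_0=f_m=0$.

If $z_{m+i}=0$, then $u_{m+i-1}(\tilde d^i)\ge1$. By causality, the same holds for $d^{e_i}$, which has no further demand before period $n$. Hence $f_i\ge1$. By (7), AND gates satisfy $f_g\ge f_a$ for both predecessors, and OR gates satisfy $f_g\ge f_a+f_b-1$. By induction, every node $g$ that evaluates to false has $f_g\ge1$. As $f_m=0$, the output is true.

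Conversely, suppose that the output is true. Let $f$ be the indicator vector of the false nodes. It satisfies (7) with $f_0=0$. Use the affine rule

$$
q_t=d_t\ \ (t<m),\qquad q_m=d_m+\sum_{j<m}f_j(d_j-1),
$$

$$
q_{m+i}=z_{m+i}d_{m+i}\ \ (i\le k),\qquad q_n=d_n-u_{n-1}(d).
$$

In scenario $d^p$, the stock equals $f^\top p\in[0,\mu(p)]$ in periods $m,\dots,n-1$. In scenario $\tilde d^i$, it equals $f_i=1-z_{m+i}$ in periods $m,\dots,m+i-1$ and is zero afterwards. All production quantities and stocks are thus nonnegative, and $u_n=0$. The coefficients $\xi_{jt}$ lie in $\{-1,0,1\}$.

For the last statement, produce $d_t$ in each period $t\le m$. In period $m$, add one unit exactly when the observed point is $e_i$ for an input $i$. In period $n$, produce $d_n-u_{n-1}$. This causal plan is feasible and uses only free set-ups. □

**Corollary 2** *For every $\varepsilon>0$, LS-AR with a finite uncertainty set is NP-hard to approximate within a factor $2^{(\log n)^{1-\varepsilon}}$.*

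*Proof* The Minimum Monotone Satisfying Assignment problem asks for the least number of true inputs satisfying a monotone formula or circuit of size $m$. For every $\varepsilon>0$, it is NP-hard to approximate within $2^{(\log m)^{1-\varepsilon}}$ (Alekhnovich et al. 2001; Dinur and Safra 2004). Theorem 4 preserves solution values, and $n\le2m$. □

## 7 Concluding remarks

For uncapacitated LS with storage upper bounds and set-up costs, we have determined how far a reduction to the deterministic problem extends. It exists for causal and acausal production, and for affine rules with Γ ≤ 1. Unless P = NP, there is no polynomial reduction to a polynomially solvable deterministic problem for affine rules with any fixed Γ ≥ 2 or with finite uncertainty sets. Neither regularization nor the hybrid objective removes this obstacle. The hardness extends to the general model of CKS, whereas our positive results do not cover production bounds or general production and holding costs.

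Two questions remain open under Γ-robustness. Theorem 2 gives only weak NP-hardness, so a fixed Γ may allow a fully polynomial approximation scheme. Theorem 3 starts from a planar problem, so it does not exclude a polynomial approximation scheme when Γ is part of the input.

## Appendix A: Proof of Proposition 1

The case Γ = 0 is obtained by setting $\hat d=0$, so let Γ = 1. Write $\lambda_t=\bar d_1+\dots+\bar d_t$ and $P(s,t)=\max_{s<j\le t}\hat d_j$, with $P(s,s)=0$. For a block $(s,e)$ of $z$ and $s\le t\le e$, let

$$
\gamma_t=\lambda_e+P(s,e)+P(s,t).
$$

Define

$$
F_t(v)=\max\Big\{v,\ \frac{v+\lambda_{t-1}}2+\hat d_t\Big\},\qquad V_0=0,\qquad V_t=\max\{F_t(V_{t-1}),\gamma_t\}.
$$

We claim that $z$ is feasible if and only if

$$
\lambda_e=0\text{ for its block }(0,e),\qquad\text{and}\qquad V_t\le\lambda_t+\overline U_t\quad\forall t\in T.\tag{8}
$$

*Necessity.* The first condition is clear. Given a feasible affine plan, let $K_t$ be its nominal cumulative production and let $\tilde V_t=\lambda_t+\max_du_t(d)$.

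Continuing a maximizing scenario with nominal demands gives $\tilde V_t\ge\tilde V_{t-1}$. The stock in the mirrored scenario is nonnegative, so $2K_{t-1}\ge\tilde V_{t-1}+\lambda_{t-1}$. A single downward deviation in period $t$ gives $\tilde V_t\ge K_{t-1}+\hat d_t$. Together, these inequalities yield $\tilde V_t\ge F_t(\tilde V_{t-1})$.

Within a block, a single upward deviation after $s$ gives $K_t\ge\lambda_e+P(s,e)$. A single downward deviation gives $\tilde V_t\ge K_t+P(s,t)$. Hence $\tilde V_t\ge\gamma_t$. By induction, $\tilde V_t\ge V_t$, and (8) follows.

*Sufficiency.* On each block $(s,e)$, set $K_t=(V_e+\lambda_e)/2$. This sequence is nondecreasing. On the block $(0,e)$, all of $K_t$, $V_t$ and $\hat d_t$ vanish. We first show that

$$
K_t+P(s,t)\le V_t\qquad\text{for }s\le t\le e.\tag{9}
$$

Let $\Omega=\max\{V_s,\gamma_e\}$. For $s<t\le e$, we have $\gamma_t\le\Omega$ and $F_t(\Omega)=\Omega$, so $V_e=\Omega$. If $V_e=\gamma_e$, the left-hand side of (9) equals $\gamma_t\le V_t$. Otherwise $V_t=V_e$ throughout the block, and $K_t+P(s,e)=(V_e+\gamma_e)/2\le V_t$. This proves (9).

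Let $k_t=K_t-K_{t-1}$. Define $X_{t-1,t}=\hat d_t$ and $X_{tj}=\max\{X_{t-1,j}-k_t,0\}$ for $j\le t$. Use the rule

$$
q_t=k_t+\sum_{j\le t}(X_{t-1,j}-X_{tj})\zeta_j .
$$

It is nonnegative because $\|\zeta\|_1\le1$, and it vanishes outside the set-up periods. It gives

$$
u_t=K_t-\lambda_t-\sum_{j\le t}X_{tj}\zeta_j .
$$

With $\rho_0=0$ and $\rho_t=\max_{j\le t}X_{tj}$,

$$
K_t+\rho_t=\max\{K_t,\ K_{t-1}+\rho_{t-1},\ K_{t-1}+\hat d_t\}\le V_t .
$$

The first term is bounded by (9) and the second by induction. The third is bounded by (9) if $t>s$, and by $F_t(V_{t-1})$ if $t=s$. It follows that

$$
0\le\lambda_e-\lambda_t=2K_t-V_e-\lambda_t\le K_t-\rho_t-\lambda_t\le u_t\le V_t-\lambda_t\le\overline U_t .
$$

*Algorithm.* The maps $F_t$ are nondecreasing and independent of $z$. With $\gamma_0=0$, we therefore have

$$
V_t=\max_{0\le r\le t}F_t\circ\dots\circ F_{r+1}(\gamma_r).
$$

Each $\gamma_r$ depends only on $r$ and its block. Condition (8) thus splits into one polynomially checkable condition per block, and Lemma 1 applies whenever the instance is feasible. The least worst-case final stock for $z$ is $V_n-\lambda_n$, which is one of $O(n^3)$ computable values. A cost on it is handled by enumeration, as in Sect. 4. □
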